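\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}(p,q,g,d)}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Tight Bounds for Approximate Equilibria in Polynomial Congestion Games with Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider congestion games in which strategies have at most $d$ resources and player $i$ aggregates her resource costs by an $L_{p_i}$ norm with $p\le p_i\le q$. Feldotto, Leder and Skopalik proved that $d^{\delta}$-approximate pure Nash equilibria exist, where $\delta=\frac12(\frac1p-\frac1q)$. They obtained the same exponent for the convergence of improvement steps and, under polynomial costs, for efficient computation.

We improve all three bounds for cost functions that are polynomials of degree at most $g$ with non-negative coefficients, for fixed $g$ and $p<q$ and large $d$. The best factor for which existence is guaranteed is $\Theta((\log d)^g)$. For convergence, and for polynomial time computation with explicitly listed strategies, we lower the exponent to $\gamma=g(\frac1p-\frac1q)/(2g+\frac1p+\frac1q)$. With any smaller exponent, improvement steps can cycle and computation is PPAD-hard. For linear costs and unrestricted $p_i$, the exponent drops from $1/2$ to $1/3$.
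\end{abstract}

\section{Introduction}

Users of a shared infrastructure do not all judge it in the same way. One user cares about the total delay of her resources, another only about the slowest one, and many lie in between. Feldotto, Leder and Skopalik~\cite{FLS17} model this by congestion games in which player $i$ pays the $L_{p_i}$ norm of the costs of her resources. Once two players use different norms, a pure Nash equilibrium (PNE) may fail to exist. One therefore looks for states in which nobody can improve by more than a factor $\beta$.

Suppose that $p\le p_i\le q$ for all players and that strategies have at most $d$ resources. The central approximation result of~\cite{FLS17} guarantees the factor $d^{\delta}$ with $\delta=\frac12(\frac1p-\frac1q)$. This is optimal for arbitrary non-decreasing costs. However, the matching example relies on resources whose cost jumps by an unbounded factor when a single player joins. Linear and polynomial costs do not behave in this way, and they are the costs for which efficient algorithms are known.

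We determine the dependence on $d$ for polynomial costs. It turns out that there are two answers. Equilibria exist with a polylogarithmic factor. Reaching or computing them requires a power of $d$, but a smaller one than $d^\delta$.

\subsection{Related Work}

Rosenthal~\cite{Ros73} proved that congestion games with additive costs have a PNE. For polynomial costs of degree $g$, Caragiannis et al.~\cite{CFGS11} compute $g^{O(g)}$-approximate equilibria of these games in polynomial time.

The closest work is that of Feldotto et al.~\cite{FLS17}. Let $z$ be the harmonic mean of $p$ and $q$. By comparing every norm with the $L_z$ norm, they show that $d^\delta$-improvement steps converge (Theorem~4 there), and they give the matching example for general costs (Theorem~5). For polynomial costs they apply~\cite{CFGS11} to compute equilibria with factor $\min\{g^{O(g)}d^{1-1/q},(gz)^{O(g)}d^{\delta}\}$ (Theorem~8). We reuse their comparison with $L_z$. Our lower bounds also build on their observation that different norms disagree when many cheap resources are weighed against an expensive one. In~\cite{FLS16} the same authors obtain the factor $\sqrt d$ for convex combinations of the sum and the maximum of the resource costs. Takazawa~\cite{Tak24} extends the exact existence results for matroid games to weighted players and set-functional costs. We are not aware of an earlier improvement of the exponent $\delta$ for general strategy sets, even with linear costs.

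Azrieli and Shmaya~\cite{AS13} round mixed equilibria of Lipschitz games to pure states with a small additive error. Goldberg and Katzman~\cite{GK22} use populations of players to show that finding such states is PPAD-complete. Our existence proof also rounds a fractional equilibrium. It uses a two-sided form of the iterated local lemma rounding of Leighton et al.~\cite{LLRS01}; see also Srinivasan~\cite{Sri06}. The random matrix in the matching lower bound is a bipartite version of the tournaments of Erd\H{o}s~\cite{Erd63}.

Rerouting steps that lower a cost by a constant factor are a standard device in online routing~\cite{AAPW01}, and they form the easy case of our convergence proof. Monotone variational inequalities are a classical tool for traffic equilibria without a potential~\cite{Daf80}. Our algorithm constructs such an inequality for games whose own costs need not give a monotone operator. Our hardness proof starts from the \textsc{Pure-Circuit} problem of Deligkas et al.~\cite{DFHM22}.

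\subsection{Our Contribution}

All our results concern polynomial cost functions of degree at most $g$ with non-negative coefficients. Let
\[
\gamma=\frac{g\,(1/p-1/q)}{2g+1/p+1/q}=\delta\cdot\frac{gz}{gz+1}.
\]
We show that an $O(\log d)^g$-approximate PNE always exists, whatever the norms are (Theorem~\ref{t:exist}). For fixed $g$ and $p<q$ this is optimal up to a constant factor (Theorem~\ref{t:lower}). We then prove that every sequence of $4^{g+1}d^{\gamma}$-improvement steps is finite (Theorem~\ref{t:dyn}). If the strategies are listed explicitly, an $O(\log d)^g\,d^\gamma$-approximate PNE can be computed in deterministic polynomial time (Theorem~\ref{t:alg}). Finally, for $p<q$ the exponent $\gamma$ is optimal for convergence, and it is optimal for computation unless PPAD can be solved in polynomial time (Theorem~\ref{t:hard}).

The improvements over~\cite{FLS17} are asymptotic in $d$ for fixed $g$ and $p<q$. We have not optimized the constants.

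\subsection{Model/Preliminaries}

A game has $n$ players, a finite set $R$ of resources with cost functions $c_r$, strategy sets $\Sigma_i\subseteq 2^R$, and aggregation values $p_i\in[1,\infty]$. In a state $S=(S_1,\dots,S_n)$, the load $n_r(S)$ is the number of players using $r$, and player $i$ pays
\[
C_i(S)=\big\|(c_r(n_r(S)))_{r\in S_i}\big\|_{p_i}.
\]
A switch of player $i$ to $s\in\Sigma_i$ is a \emph{$\beta$-improvement step} if $C_i(S)>\beta\,C_i(s,S_{-i})$. A state without such a step is a \emph{$\beta$-approximate PNE}.

Let $1\le p\le q\le\infty$ with $p$ finite, and let $g\ge1$ and $d\ge2$ be integers. The class $\G$ consists of the games in which $p\le p_i\le q$ for all $i$, all strategies have at most $d$ resources, and each $c_r$ is a polynomial of degree at most $g$ with non-negative coefficients. Such a polynomial satisfies
\begin{equation}\label{e:growth}
c_r(x')\le\lambda^g c_r(x)\qquad\text{whenever }\lambda\ge1\text{ and }0\le x'\le\lambda x .
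\end{equation}
With $1/\infty=0$, we put
\[
\delta=\frac12\Big(\frac1p-\frac1q\Big),\qquad \frac1z=\frac12\Big(\frac1p+\frac1q\Big),\qquad
\kappa=\frac{\delta z}{gz+1},\qquad \gamma=g\kappa .
\]

Multiplying the cost of a player by a positive constant does not affect her improvement steps. We therefore work with the norms $f_i=\lambda_i\|\cdot\|_{p_i}$, where $\lambda_i=\min\{1,d^{1/z-1/p_i}\}$. For $a\le b$, vectors $v$ with at most $d$ coordinates satisfy $\|v\|_b\le\|v\|_a\le d^{1/a-1/b}\|v\|_b$. Since $|1/p_i-1/z|\le\delta$, this gives
\begin{equation}\label{e:norm}
f_i(v)\le\|v\|_z\le d^{\delta}f_i(v).
\end{equation}
For a strategy $s$ and a vector $x$ of real loads, we write $F_i(s,x)=f_i\big((c_r(x_r))_{r\in s}\big)$.

\section{Existence of Approximate Pure Nash Equilibria}

We first allow players to split between strategies. Let $L=2000\lceil\log_2 d\rceil$. A \emph{fractional state} $y$ consists of a probability distribution $(y_{i,s})_{s\in\Sigma_i}$ for each player. Its \emph{shifted loads} are
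\[
X_r=L+\sum_i\ \sum_{s\in\Sigma_i:\,r\in s}y_{i,s}.
\]
The shift absorbs the error of rounding. The following lemma is proved in Appendix~\ref{a:round}.

\begin{lemma}\label{l:round}
For every fractional state $y$ there is a state $S$ with $y_{i,S_i}>0$ for all $i$ and $X_r/3\le L+n_r(S)\le 2X_r$ for all $r$. If $y$ is rational and the strategies are listed explicitly, $S$ can be found in deterministic polynomial time.
\end{lemma}

We call $y$ \emph{$\alpha$-stable} if $F_i(s,X)\le\alpha F_i(s',X)$ for all players $i$ and all $s,s'\in\Sigma_i$ with $y_{i,s}>0$.

\begin{lemma}\label{l:stable}
If $y$ is an $\alpha$-stable fractional state of a game in $\G$, then the state $S$ of Lemma~\ref{l:round} is an $\alpha(6L+6)^g$-approximate PNE.
\end{lemma}
\begin{proof}
Let $S'=(s',S_{-i})$. For $r\in s'$ we have $n_r(S')\ge\max\{1,n_r(S)\}$, and hence $X_r\le3(L+1)\,n_r(S')$. Moreover, $n_r(S)\le 2X_r$ for all $r$. By~\eqref{e:growth},
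\[
\lambda_iC_i(S)\le 2^gF_i(S_i,X)\le2^g\alpha F_i(s',X)\le\alpha(6L+6)^g\lambda_iC_i(S').\qedhere
\]
\end{proof}

\begin{theorem}\label{t:exist}
Every game in $\G$ has a $\beta$-approximate PNE for $\beta=(6L+6)^g=O(\log d)^g$.
\end{theorem}
\begin{proof}
Map a fractional state with shifted loads $X$ to the set of fractional states in which each player $i$ uses only minimizers of $F_i(\cdot,X)$. These sets are non-empty and convex, and the map has a closed graph by continuity. Kakutani's theorem gives a fixed point, which is $1$-stable. Now apply Lemma~\ref{l:stable}.
\end{proof}

This argument does not use~\eqref{e:norm}, so it remains valid when the players use arbitrary monotone norms. Nevertheless, any two different $L_p$ norms already force the same order of growth. The proof is given in Appendix~\ref{a:lower}.

\begin{theorem}\label{t:lower}
Let $1\le p<q\le\infty$ and $g\ge1$. For all sufficiently large $d$, some game in $\G$ has no $\beta$-approximate PNE for any
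$\beta\le\frac12\big(\frac19(1-\frac pq)\log_2d\big)^g$.
\end{theorem}

\section{Convergence of Improvement Steps}

We next ask for which factors the players reach an equilibrium on their own. In~\cite{FLS17} every single step decreases a potential function. We instead account for all steps of a hypothetical cycle together. The point is that only few players can see the load of a resource grow by a large factor, compared with the number of players who cause that growth.

\begin{theorem}\label{t:dyn}
In a game in $\G$, every sequence of $\beta$-improvement steps with $\beta=4^{g+1}d^\gamma$ is finite.
\end{theorem}
\begin{proof}
Let $K=4d^\kappa$, so that $\beta=4K^g$. Suppose that there is a cycle of $\beta$-improvement steps, and repeat it periodically in both directions of time. All sums below range over one period. For a step $\mu$ of player $i$, let $A_\mu$ be her scaled cost $\lambda_iC_i$ right after $\mu$, and let $\mu^-$ be her previous step. Put $\Psi=\sum_\mu A_\mu^z$.

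We view a step as first leaving all old resources and then entering all new ones, so loads change by one at a time. A \emph{stay} on $r$ lasts from the moment a player enters $r$ until she next leaves it. Its \emph{entry load} $u$ is the load just after she enters, and its \emph{exit load} $v$ is the load just before she leaves. A stay is \emph{crowded} if $v>Ku$. We claim that for every resource $r$,
\begin{equation}\label{e:charge}
\sum_{\text{crowded stays on }r}c_r(v)^z\le\frac{4^{gz+1}}K\sum_{\text{stays on }r}c_r(u)^z .
\end{equation}

For a crowded stay, let $t$ be the power of two with $2t\le v<4t$. Then $u<4t/K\le t$. Let $J$ be the maximal time interval around its end in which the load of $r$ exceeds $t$. This interval is bounded, because the load drops below $t$ in every period.

Consider all crowded stays with the same pair $(t,J)$. They begin before $J$ and end in $J$. Thus they are all in progress when the last of them begins, and so there are fewer than $4t/K$ of them. During $J$ the load climbs to at least $2t$, so each of $t+1,\dots,2t$ is the entry load of a stay that begins in $J$. By~\eqref{e:growth}, the contribution of $(t,J)$ to the left side of~\eqref{e:charge} is at most
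\[
\frac{4t}K\,4^{gz}c_r(t)^z\le\frac{4^{gz+1}}K\sum_{u=t+1}^{2t}c_r(u)^z .
\]
We charge it to these $t$ stays. The entry load and the starting time of a charged stay determine $(t,J)$. Hence no stay is charged twice, and~\eqref{e:charge} follows.

Let $E_\mu$ be the $L_z$ norm of the values $c_r(v)$ over the crowded stays that end with step $\mu$. By~\eqref{e:norm}, the values $c_r(u)$ of the stays that begin with $\mu$ have $L_z$ norm at most $d^\delta A_\mu$. Summing~\eqref{e:charge} over $r$ and using $d^{\delta z}=(K/4)^{gz+1}$, we get
\begin{equation}\label{e:total}
\sum_\mu E_\mu^z\le\frac{4^{gz+1}}K\,d^{\delta z}\,\Psi=K^{gz}\Psi .
\end{equation}

Call $\mu$ \emph{large} if $A_\mu\ge A_{\mu^-}/2$. A step with maximal $A_\mu$ is large. Since $\mu\mapsto\mu^-$ permutes the steps of the cycle, the steps that are not large contribute at most $2^{-z}\Psi\le\Psi/2$ to $\Psi$. For a large step, split the old resources of the player according to whether her stay is crowded. The triangle inequality, \eqref{e:growth} and~\eqref{e:norm} bound her scaled cost before the step by $K^gA_{\mu^-}+E_\mu$. Therefore
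\[
4K^gA_\mu<K^gA_{\mu^-}+E_\mu\le2K^gA_\mu+E_\mu ,
\]
that is, $E_\mu>2K^gA_\mu$. Summing over the large steps gives $\sum_\mu E_\mu^z>2^zK^{gz}\Psi/2\ge K^{gz}\Psi$, which contradicts~\eqref{e:total}.
\end{proof}

\section{Computation of Approximate Equilibria}

Theorem~\ref{t:dyn} gives no polynomial bound on the number of steps. We now obtain the same exponent in polynomial time by a different method.

\begin{theorem}\label{t:alg}
Let a game in $\G$ be given by lists of its strategies, lists of the rational coefficients of its cost functions, and aggregation values in $\mathbb Q\cup\{\infty\}$. Then a $\beta$-approximate PNE with
\[
\beta=48\,(96L+96)^g\,d^\gamma=O(\log d)^g\,d^{\gamma}
\]
can be computed in deterministic polynomial time.
\end{theorem}

The algorithm solves an auxiliary fractional game. There a player chooses a strategy and \emph{declares} a load for each of its resources. She pays a fixed fee that reflects her cost at the declared loads, and tolls punish declarations that are too low. The individual norms then appear only in the fees. The tolls are designed so that an equilibrium is the solution of a convex program.

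\paragraph{Preprocessing.}
We delete all resources whose cost is identically zero. A player who now has an empty strategy takes it and is removed. Next we replace each $p_i$ by $\min\{p_i,\lceil\log_2d\rceil\}$, and likewise $p$ and $q$. This multiplies every cost by a factor in $[1,2]$, so it loses at most a factor $2$ in $\beta$. It does not increase $\gamma$: either only $q$ changes, or $\gamma$ becomes $0$. We may also assume that $p,q,g,d$ are the tightest parameters that fit the game, since this only lowers the claimed factor. All positive reals used below then have polynomially bounded logarithms and can be approximated to the stated accuracy in polynomial time.

Fix a rational $K$ with $d^\kappa\le K\le2d^\kappa$, so that $d^{\delta z}\le K^{gz+1}$. Let $T=\{1,2,4,\dots,t_{\max}\}$, where $t_{\max}$ is the least power of two that is at least $2K(n+L)$. For the powers of two $t$ from $1$ to $4t_{\max}$, choose rationals $h_r(t)$ with
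\[
c_r(t)^z\le h_r(t)\le2c_r(t)^z .
\]
By taking running maxima we make $h_r$ non-decreasing. For $t\in T$ let $w_{r,t}=h_r(4t)-h_r(2t)\ge0$.

\paragraph{Plans and fees.}
A \emph{plan} of player $i$ is a pair $(s,u)$ with $s\in\Sigma_i$ and $u\in T^s$. There may be exponentially many plans, but they have a compact representation, which we construct in Appendix~\ref{a:dag}.

\begin{lemma}\label{l:dag}
For each player $i$, one can construct in polynomial time an acyclic network whose source--sink paths correspond bijectively to her plans. The first arc of the path of $(s,u)$ identifies $s$. It is followed by one arc labelled $(r,u_r)$ for each $r\in s$. The last arc carries a rational fee $B_i(s,u)$ with
\[
F_i(s,u)^z\le B_i(s,u)\le\big(4F_i(s,u)\big)^z .
\]
\end{lemma}

\paragraph{Tolls.}
A \emph{flow} $\phi$ consists of a unit source--sink flow in the network of each player. Its values on the first arcs form a fractional state, whose shifted load $X_r$ is $L$ plus the total flow on arcs with a label $(r,\cdot)$. Let $a_{r,t}\le X_r$ be the total flow on arcs labelled $(r,t')$ with $t'\le t$. Writing $\clip(x)=\min\{1,\max\{0,x\}\}$, we define for $t\in T$
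\begin{equation}\label{e:tolls}
\theta_{r,t}=\clip\Big(\frac{X_r}t-1\Big),\qquad
\sigma_{r,t}=\clip\Big(\frac{Ka_{r,t}}t+\theta_{r,t}-\frac12\Big).
\end{equation}
The \emph{price} of a plan is
\begin{equation}\label{e:price}
P_i(s,u)=B_i(s,u)+\sum_{r\in s}\Big(\frac1K\sum_{t\in T}w_{r,t}\theta_{r,t}+\sum_{t\in T,\ t\ge u_r}w_{r,t}\sigma_{r,t}\Big).
\end{equation}
This is the length of its path if first arcs have length $0$, an arc labelled $(r,u_r)$ has the length in parentheses, and last arcs have their fee as length. A flow is \emph{balanced} if every path with positive flow on all its arcs is a cheapest plan of its player.

\begin{lemma}\label{l:vi}
A rational balanced flow can be computed in polynomial time.
\end{lemma}
\begin{proof}
Pairs $(r,t)$ with $w_{r,t}=0$ do not affect the prices, so we ignore them. For the other pairs we treat $\theta_{r,t}$ and $\sigma_{r,t}$ as free variables in $[0,1]$. Let $\Omega$ be the polytope of all $\xi=(\phi,\theta,\sigma)$. We define an affine map $G$ on the surrounding space. Its component for an arc is the length of that arc, and its other components are
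\begin{align*}
G_{\theta_{r,t}}&=\frac{w_{r,t}}K\big(t\theta_{r,t}+t-X_r\big),\\
G_{\sigma_{r,t}}&=\frac{w_{r,t}}K\big(t\sigma_{r,t}-t\theta_{r,t}+t/2-Ka_{r,t}\big).
\end{align*}
Consider the variational inequality that asks for $\xi\in\Omega$ with $\langle G(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in\Omega$. It has a solution by Brouwer's theorem. Since $\Omega$ is a product, the inequality holds separately in each factor. For $\theta$ and $\sigma$ it is equivalent to~\eqref{e:tolls}. For the flow of a player it says that this flow has minimum total length, so it uses only shortest paths. Hence every solution gives a balanced flow.

Let $\Delta$ denote the difference of a quantity between two arbitrary points. The arcs contribute
\[
\sum_{r,t}w_{r,t}\Big(\frac1K\Delta\theta_{r,t}\,\Delta X_r+\Delta\sigma_{r,t}\,\Delta a_{r,t}\Big)
\]
to $\langle\Delta G,\Delta\xi\rangle$. This cancels against the terms with $X_r$ and $a_{r,t}$ in the other components, which leaves
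\[
\langle\Delta G,\Delta\xi\rangle=\sum_{r,t}\frac{t\,w_{r,t}}K\Big((\Delta\theta_{r,t})^2-\Delta\theta_{r,t}\Delta\sigma_{r,t}+(\Delta\sigma_{r,t})^2\Big)\ge0 .
\]
Thus, if $G(\xi)=M\xi+m$, the quadratic form $\xi^\top M\xi$ is convex.

Write $\Omega=\{\xi: A\xi\ge b\}$ and consider the convex quadratic program
\[
\min\ \xi^\top M\xi+m^\top\xi-b^\top\nu\quad\text{subject to}\quad A\xi\ge b,\ \ \nu\ge0,\ \ A^\top\nu=M\xi+m .
\]
On the feasible set the objective equals $\nu^\top(A\xi-b)\ge0$. By linear programming duality, $\xi$ solves the variational inequality if and only if some feasible $(\xi,\nu)$ has value $0$. So the optimum is $0$, and every optimal point gives a solution. An exact rational optimum of a convex quadratic program with rational data can be computed in polynomial time~\cite{KTK80}.
\end{proof}

It remains to compare prices with true costs.

\begin{lemma}\label{l:price}
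For every flow, every player $i$ and every $s\in\Sigma_i$,
\[
2^{-g-2}F_i(s,X)\le\min_{u\in T^s}P_i(s,u)^{1/z}\le6\,(4K)^gF_i(s,X).
\]
\end{lemma}
\begin{proof}
For the first inequality, fix $u$ and let $e_r=(2\sum_{t\ge u_r}w_{r,t}\sigma_{r,t})^{1/z}$ for $r\in s$. We claim that $c_r(X_r)^z\le h_r(2u_r)+e_r^z$. This is clear if $X_r<2u_r$. Otherwise let $t^*\in T$ satisfy $2t^*\le X_r<4t^*$. For $u_r\le t\le t^*$ we have $\theta_{r,t}=1$ and thus $\sigma_{r,t}\ge1/2$. The weights telescope, so
\[
e_r^z\ge h_r(4t^*)-h_r(2u_r)\ge c_r(X_r)^z-h_r(2u_r),
\]
which proves the claim. It follows that $c_r(X_r)\le2^{g+1}c_r(u_r)+e_r$. The triangle inequality, \eqref{e:norm} and Lemma~\ref{l:dag} now give
\[
F_i(s,X)\le2^{g+1}F_i(s,u)+\|e\|_z\le(2^{g+1}+2)\,P_i(s,u)^{1/z}.
\]

For the second inequality, choose $u_r\in T$ with $2KX_r\le u_r<4KX_r$. For $t\ge u_r$ we have $\theta_{r,t}=0$ and $Ka_{r,t}/t\le1/2$, so $\sigma_{r,t}=0$. Since $\theta_{r,t}$ vanishes for $t\ge X_r$, telescoping gives $\sum_tw_{r,t}\theta_{r,t}\le2c_r(4X_r)^z$. Writing $F=F_i(s,X)$, we conclude from \eqref{e:growth}, \eqref{e:norm} and $d^{\delta z}\le K^{gz+1}$ that
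\[
P_i(s,u)\le\big(4(4K)^gF\big)^z+\frac{2\cdot4^{gz}}K\,d^{\delta z}F^z\le(4^z+2)\big((4K)^gF\big)^z .
\]
Finally, $4^z+2\le6^z$ because $z\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Compute a balanced flow and its fractional state $y$. If $y_{i,s}>0$, then some plan $(s,u)$ is a cheapest plan of player $i$. By Lemma~\ref{l:price}, $y$ is $\alpha$-stable for $\alpha=24(8K)^g\le24\cdot16^gd^\gamma$. Lemmas~\ref{l:round} and~\ref{l:stable} turn it into an $\alpha(6L+6)^g$-approximate PNE. The preprocessing adds a factor $2$.
\end{proof}

The exponent $\gamma$ has now appeared in two different arguments. Our last result, proved in Appendix~\ref{a:hard}, shows that it cannot be lowered in either of them.

\begin{theorem}\label{t:hard}
Fix $1\le p<q\le\infty$, $g\ge1$ and $0<\varepsilon<\gamma$. For every sufficiently large constant $d$, the following statements hold.
\begin{enumerate}
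\item[(a)] Computing a $d^{\gamma-\varepsilon}$-approximate PNE of a game in $\G$ with explicitly listed strategies is PPAD-hard.
\item[(b)] Some game in $\G$ has a cycle of $d^{\gamma-\varepsilon}$-improvement steps.
\end{enumerate}
Both hold even if every player has two strategies and uses $L_p$ or $L_q$.
\end{theorem}

By Theorem~\ref{t:exist}, the equilibria asked for in (a) always exist when $d$ is large.

\section{Conclusion}

For polynomial costs with non-negative coefficients and fixed $g$ and $p<q$, the existence threshold has order $(\log d)^g$. The threshold for convergence is $d^{\gamma+o(1)}$. The same holds for efficient computation with explicitly listed strategies, provided that PPAD is hard.

Several questions remain. Our algorithm reads all strategies, whereas the method of~\cite{CFGS11} needs only best responses, so an extension to succinct strategy sets would be useful. We also do not know whether the logarithmic factor in Theorem~\ref{t:alg} is needed, or whether the steps in Theorem~\ref{t:dyn} can be scheduled to end after polynomially many moves.

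\newpage
\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{l:round}}\label{a:round}

We use the following case of the deterministic local lemma (\cite{CGH13}; see \cite[Theorem~1.1 and Section~3]{Har19}). Consider events determined by independent fair bits. Suppose that each has probability at most $\pi$ and shares bits with at most $D$ events, itself included, where $e\pi D^2\le1$. Then some assignment avoids all events. If their probabilities under partial assignments are computable in polynomial time, such an assignment can be found in deterministic polynomial time.

\begin{proof}
Let $k$ be minimal with $2^k\ge\sum_i|\Sigma_i|$. Round each number $2^ky_{i,s}$ to its floor or ceiling so that the numbers of each player still sum to $2^k$. Give player $i$ that many \emph{tokens} labelled $s$. We halve the tokens of every player $k$ times, and the label of her last token is $S_i$.

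When each player has $2^j$ tokens, let $m_r^j$ be the number of tokens whose label contains $r$, and let $V_r^j=L+2^{-j}m_r^j$. Then $|V_r^k-X_r|\le1$ and $V_r^0=L+n_r(S)$.

To pass from $j\ge1$ to $j-1$, put $B=2^jL$ and $\epsilon_j=\frac16(\frac34)^j$. Pair up the tokens of each player, and let a fair bit decide which token of a pair survives. For each $r$, divide its $m_r^j$ tokens into $\lceil m_r^j/B\rceil$ blocks of size at most $B$. A block is \emph{bad} if its number of survivors differs from half its size by more than $\epsilon_jB/2$.

A pair inside a block contributes exactly one survivor, and a pair with one token in the block contributes a fair bit. By Hoeffding's inequality, a block is bad with probability at most
\[
2\exp\Big(-\frac{\epsilon_j^2B}2\Big)=2\exp\Big(-\frac L{72}\Big(\frac98\Big)^j\Big)\le2\exp\Big(-\frac L{72}-\frac{jL}{576}\Big)=:\pi .
\]
A block meets at most $B$ pairs, and a pair meets at most $2d$ blocks. So we can take $D=2dB$. Our choice of $L$ gives $L/576\ge\ln4$ and $L/72\ge\ln(8ed^2L^2)$, and hence $e\pi D^2\le1$. The conditional probabilities are binomial tails, and the number of tokens is polynomial. We can therefore find in polynomial time a choice without bad blocks.

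For this choice, $|m_r^{j-1}-m_r^j/2|\le\epsilon_j(m_r^j+B)/2$, that is, $|V_r^{j-1}-V_r^j|\le\epsilon_jV_r^j$. Since $\sum_{j\ge1}\epsilon_j=1/2$, we obtain
\[
(X_r-1)/2\le V_r^0\le\sqrt e\,(X_r+1).
\]
The lemma follows because $X_r\ge L\ge2000$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}
\begin{proof}
Let $k=\lceil\frac29(1-\frac pq)\log_2d\rceil$ and $M=4^k$. We may assume $k\ge6$. There is a matrix $H\in\{0,1\}^{M\times M}$ with two properties: for any $k$ columns some row is $0$ in all of them, and for any $k$ rows some column is $1$ in all of them. Indeed, a uniformly random matrix fails with probability at most $2M^k(1-2^{-k})^M\le2\cdot4^{k^2}e^{-2^k}<1$.

Put
\[
Q=(k+1)^g,\qquad D=\Big\lceil\big((kM)^{1/p+1/q}Q^2\big)^{1/(2\delta)}\Big\rceil,\qquad W=(kMD)^{1/q}Q .
\]
Then $(kM)^{1/p}WQ\le D^{1/p}$.

The game has $k$ row players with value $p$ and $k$ column players with value $q$. For each row player $i$ and row $a$ there is a set $U_{i,a}$ of $D$ resources with cost $x^g$. For each column player $j$ and column $b$ there is one resource $r_{j,b}$ with cost $Wx^g$. Strategy $a$ of row player $i$ consists of $U_{i,a}$ and all $r_{j,b}$ with $H_{ab}=0$. Strategy $b$ of column player $j$ consists of $r_{j,b}$ and all $U_{i,a}$ with $H_{ab}=1$.

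Every load is at most $k+1$. Every strategy has at most $2kMD$ resources, and
\[
\log_2(2kMD)=\frac{4k}{1-p/q}+O(\log k)=\Big(\frac89+o(1)\Big)\log_2d .
\]
So the game lies in $\G$ for large $d$.

Consider a state with rows $a_1,\dots,a_k$ and columns $b_1,\dots,b_k$. Suppose first that $H_{a_ib_j}=1$ for at least half of the pairs $(i,j)$. Then for some $i$ the resources in $U_{i,a_i}$ have load above $k/2$, so player $i$ pays more than $D^{1/p}(k/2)^g$. She can switch to a row $a$ that is $0$ in all chosen columns. She is then alone on $U_{i,a}$ and pays at most $D^{1/p}+(kM)^{1/p}WQ\le2D^{1/p}$.

Otherwise some $r_{j,b_j}$ has load above $k/2$, so player $j$ pays more than $W(k/2)^g$. After switching to a column that is $1$ in all chosen rows, she pays at most $W+(kMD)^{1/q}Q=2W$. In both cases a player improves by more than $\frac12(k/2)^g$, which proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{l:dag}}\label{a:dag}
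\begin{proof}
Let $\eta=1+1/(3d)$. For each strategy $s=\{r_1,\dots,r_k\}$, the source has an arc to a node $(s,0,0)$. For $1\le j\le k$, each reachable node $(s,j-1,v)$ has one outgoing arc labelled $(r_j,t)$ for every $t\in T$. This arc leads to $(s,j,v')$, where $v'$ is an integer power of $\eta$ with
\[
\|(v,c_{r_j}(t))\|_{p_i}\le v'\le\eta^2\|(v,c_{r_j}(t))\|_{p_i}.
\]
Parallel arcs are allowed. Each reachable node $(s,k,v)$ has an arc to the sink with a rational fee between $(\lambda_iv)^z$ and $2(\lambda_iv)^z$.

Paths correspond bijectively to plans. By induction, the value $v$ after $j$ labelled arcs on the path of $(s,u)$ is between $1$ and $\eta^{2j}$ times the $L_{p_i}$ norm of $(c_{r_1}(u_{r_1}),\dots,c_{r_j}(u_{r_j}))$. Since $\eta^{2d}\le e^{2/3}<2$, the fee lies between $F_i(s,u)^z$ and $2(2F_i(s,u))^z\le(4F_i(s,u))^z$.

All non-zero values $v$ lie between $\min_rc_r(1)>0$ and $2d\max_rc_r(t_{\max})$. This range contains only polynomially many powers of $\eta$, so the network has polynomial size.
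\end{proof}

\subsection{Proof of Theorem~\ref{t:hard}}\label{a:hard}

An instance of \textsc{Pure-Circuit} consists of nodes and gates, where each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following rules.
\begin{itemize}
\item A NOT gate has one input and a NOR gate has two. The output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete even if each node is the input of exactly one gate \cite[Corollary~2.3]{DFHM22}.

We represent a node by a chain of teams, each of which copies the previous one. The teams with value $q$ increase the number of players who carry the signal. The teams with value $p$ then use this surplus to move the signal to more expensive resources.

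\begin{proof}
\emph{Parameters.} Fix $\rho$ with $(\gamma-\varepsilon)/g<\rho<\kappa$, and note that $\kappa<1$. The inequality $\rho<\kappa$ says that $\rho(2g+1/p+1/q)<1/p-1/q$, which is equivalent to
\[
\frac{1+\rho}{1-\rho}<\frac{1/p-g\rho}{1/q+g\rho}.
\]
Choose positive integers $\ell_1,\ell_2$ such that $\ell_1/\ell_2$ lies strictly between these fractions. After multiplying both by a large integer, we have
\begin{equation}\label{e:gain}
\ell_1(1-\rho)-\ell_2(1+\rho)\ge7,\qquad \ell_2(1/p-g\rho)-\ell_1(1/q+g\rho)\ge7g .
\end{equation}
These numbers do not depend on $d$. Let
\[
\ell=\ell_1+\ell_2,\quad K=\lfloor d^\rho\rfloor,\quad E=\lfloor d^{1-\rho}/2\rfloor,\quad D=KE,\quad\beta=K^g/4 .
\]
For large $d$ we have $K\ge4$, $D+2\le d$ and $\beta\ge d^{\gamma-\varepsilon}$. Every player will have two strategies, called $0$ and $1$. We say that she is \emph{forced} to one of them if the other costs more than $\beta$ times as much.

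\medskip\noindent\emph{Chains.} A chain consists of teams $N_1,\dots,N_\ell$ with the following parameters.
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & size $|N_j|$ & aggregation value $\pi_j$ & $\mathrm{in}_j$ & $\mathrm{out}_j$\\
\hline
$j\le\ell_1$ & $KE^{j-1}$ & $q$ & $1$ & $D$\\
$j>\ell_1$ & $K^7(KD)^{\ell-j}$ & $p$ & $D$ & $1$\\
\hline
\end{tabular}
\end{center}
For large $d$ and all $j<\ell$ we have
\begin{equation}\label{e:fit}
\mathrm{in}_{j+1}|N_{j+1}|\le\mathrm{out}_j|N_j|/K .
\end{equation}
For $j\ne\ell_1$ this is an equality. For $j=\ell_1$ the right side divided by the left side is
\[
\frac{E^{\ell_1-1}}{K^7(KD)^{\ell_2-1}}=\Theta\big(d^{\ell_1(1-\rho)-\ell_2(1+\rho)-5\rho}\big),
\]
which tends to infinity by~\eqref{e:gain}.

Let $\omega_0=1$ and $I_j=\mathrm{in}_j^{1/\pi_j}\omega_{j-1}$. For $1\le j<\ell$, let $\omega_j$ be the largest integer power of two with
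\begin{equation}\label{e:weights}
\mathrm{out}_j^{1/\pi_j}(K+1)^g\,\omega_j\le I_j .
\end{equation}
Then $I_1=1$ and $I_\ell=\Theta(d^{\ell_2/p-\ell_1/q-g\rho(\ell-1)})$. By~\eqref{e:gain}, $I_\ell\ge(2K^7)^g$ for large $d$.

For $j<\ell$, each player of $N_{j+1}$ owns $\mathrm{in}_{j+1}$ pairs $(r^0,r^1)$ of resources with cost $\omega_jx^g$. Her strategy $b$ contains the resource $r^b$ of each of her pairs. We split $N_j$ into groups of $K$ players and assign each pair to one group. By~\eqref{e:fit}, we can do this so that no group receives more than $\mathrm{out}_j$ pairs. Strategy $b$ of a group member contains the resource $r^{1-b}$ of each pair assigned to her group. Finally, strategy $1$ of every player in $N_\ell$ contains one common \emph{terminal} resource with cost $x^g$. At most $2K$ further players will have access to it, so its load is at most $2K^7$.

The \emph{outputs} of a player in $N_j$ are her resources shared with $N_{j+1}$, or the terminal resource if $j=\ell$. By~\eqref{e:weights} and the bound on $I_\ell$, the costs of the outputs in either strategy always have $L_{\pi_j}$ norm at most $I_j$.

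Suppose that $j\ge2$ and that all of $N_{j-1}$ plays $b$. A player of $N_j$ who plays $b$ is alone on her own resources and pays at most $2I_j$. If she plays $1-b$, her own resources have load $K+1$ and she pays at least $(K+1)^gI_j$. Hence:
\begin{equation}\label{e:copy}
\text{if all of $N_{j-1}$ plays $b$, then every player of $N_j$ is forced to $b$.}
\end{equation}

\medskip\noindent\emph{Gates.} We take one chain for each node $v$ and extend the strategies of the $K$ players in its first team. One strategy, the \emph{probe}, receives the terminal resources of the inputs of the gate with output $v$. The other, the \emph{reference}, receives a private resource with cost $\tau^gx^g$. For NOT and NOR gates, the probe is strategy $1$ and $\tau=K^3$. For PURIFY gates, the probe is strategy $0$, with $\tau=K^3$ for the first output and $\tau=K^6$ for the second. Each terminal resource is probed by at most $2K$ players, as promised. All strategies have at most $D+2\le d$ resources.

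For a node $u$, let $m_u$ be the number of players in its last team who play $1$. Let $m$ be the maximum of $m_u$ over the inputs of the gate under consideration. Since $I_1=1$, the reference costs between $\tau^g$ and $2\tau^g$, and the probe costs between $m^g$ and $3(m+2K)^g$. If $m\le\tau/K^2$, then $m+2K\le3\tau/K^2\le\tau/K$. Therefore:
\begin{equation}\label{e:gate}
\text{$m\ge K\tau$ forces the reference, and $m\le\tau/K^2$ forces the probe.}
\end{equation}

\medskip\noindent\emph{Part (a).} A $d^{\gamma-\varepsilon}$-approximate PNE is also a $\beta$-approximate PNE, so every forced player plays the strategy she is forced to. Give a node the value $b\in\{0,1\}$ if its whole first team plays $b$, and the value $\bot$ otherwise. By~\eqref{e:copy}, a node $u$ with value $b$ has $m_u=bK^7$.

If all inputs of a gate are $0$, then $m=0$ and the first teams of its outputs play the probe. If some input is $1$, then $m=K^7\ge K\tau$ and they play the reference. This verifies the rules for NOT and NOR gates and the copying rule for PURIFY gates. Moreover, by~\eqref{e:gate} the first output of a PURIFY gate is $1$ if $m\ge K^4$, and the second is $0$ if $m\le K^4$. So at least one of them is in $\{0,1\}$, and the values solve the instance. Chains have constant size for fixed $d$, so the reduction is polynomial.

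\medskip\noindent\emph{Part (b).} Take a single chain and connect its first team to its own terminal resource as in a NOT gate. Start with all players at $0$. By~\eqref{e:gate}, the players of $N_1$ can switch to $1$ one after another by $\beta$-improvement steps. By~\eqref{e:copy}, the teams $N_2,\dots,N_\ell$ can follow in turn. Now $m=K^7$, so $N_1$ is forced to $0$, and the other teams follow again. This returns to the initial state.
\end{proof}

\section{Example Values for the Exponents}

The table compares the exponent $\delta$ of~\cite{FLS17} with the exponent $\gamma$ for linear and quadratic costs.
\begin{center}
\begin{tabular}{|c|c||c||c|c|}
\hline
$p$ & $q$ & $\delta$ & $\gamma$ for $g=1$ & $\gamma$ for $g=2$\\
\hline
$1$ & $2$ & $1/4$ & $1/7$ & $2/11$\\
$2$ & $3$ & $1/12$ & $1/17$ & $2/29$\\
$1$ & $\infty$ & $1/2$ & $1/3$ & $2/5$\\
$2$ & $\infty$ & $1/4$ & $1/5$ & $2/9$\\
\hline
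\end{tabular}
\end{center}

\end{document}
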